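# Boosting One Neuron into a Deep Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized boosting builds a deep network one layer at a time, using a weak learner that only fits shallow models. Its guarantees rest on a weak learning condition, which in effect assumes that the frozen layers have kept whatever the later layers need. We remove this condition for targets with generic output weights. Take any depth-$L$ ReLU network whose hidden units are all connected to the output, and perturb the output weights by Gaussian noise of inverse-polynomial size. The hidden weights need only be bounded, and the input distribution is arbitrary. We show that a layer-by-layer algorithm, whose weak learner fits a *single neuron*, approximately recovers every hidden unit and comes within $\varepsilon$ of the Bayes risk. The algorithm adds noise to the labels, runs ordinary boosting on many noisy copies, and passes the resulting predictors to the next layer as features. With one binary label per example, the numbers of neurons and samples are polynomial at every fixed depth. With $L$ labels per example the exponent is linear in $L$, and with polynomially many it does not depend on $L$.

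## 1 Introduction

Boosting turns a procedure for fitting simple models into a procedure for fitting complex ones. If the simple models are single neurons, classical boosting learns one-hidden-layer networks under every distribution [3, 16]. It stops there, because it only forms linear combinations. Suggala, Liu and Ravikumar [22] proposed *generalized boosting*, in which the weak learner is applied to the features built in earlier iterations. Their framework contains greedy layer-by-layer training, and they expressed the hope that it could close the gap to end-to-end training.

Their risk bound assumes that, at every iteration, some shallow function of the current features is well aligned with the gradient of the risk. The main difficulty of layer-by-layer training lies inside this assumption. A layer is fitted to the label and then frozen. It has no apparent reason to keep a feature whose use only becomes visible several layers later.

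In this work, we show that the assumption can be dropped when the output weights of the target are generic. An adversary chooses a network, an input distribution and a regression function. Each hidden unit is then added to the regression function with an independent $N(0,\sigma^2)$ weight. The learner sees noisy labels and never observes a hidden unit. Our algorithm uses the usual weak learner of gradient boosting and never revisits a layer. Its one unusual step is that each layer is an ensemble trained on noisy copies of the labels. We prove that the *fluctuations* of this ensemble approximately span every hidden unit that is a shallow function of the current features, so the network is recovered one layer at a time.

Let $\Lambda$ bound the weights. Let $\Gamma\le L\Lambda^{L-1}$ measure how much the target amplifies errors in its hidden units, and put $N=2\Lambda\Gamma/(\sigma\varepsilon)$. The cost of reaching excess risk $\varepsilon$ is as follows.

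| Labels per example | Calls to the weak learner |
|---|---|
| $1$ | $N^{O(3^L)}$ |
| $L$ | $N^{O(L)}$ |
| $O(LN^2)$ | $(LN)^{O(1)}$ |

The sample size is polynomial in the number of calls and linear in the input dimension. Like other boosting theorems, these results are reductions. Fitting one neuron is itself hard in the worst case, and we do not claim a polynomial-time algorithm.

**Related Work.** Greedy construction of deep networks was studied in [5, 11], and the boosting analyses in [13, 18, 22] assume weak learning conditions. Zhang et al. [28] boost deep networks at a cost exponential in the inverse margin.

Several works prove layer-wise learnability for structured targets and distributions. These include tree-like circuits whose gates correlate with the label [17], staircase functions on the hypercube [1, 20], and random hierarchy models [19]. The idea that intermediate features should leave a trace in the label comes from this line of work. Kalai et al. [15] obtain such traces by perturbing a product distribution.

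The two closest works are by Allen-Zhu and Li [2] and Daniely [8]. The former also consider targets whose layers all feed the output. They treat quadratic activations, require the output weights to decay rapidly with depth, and rely on later layers correcting earlier ones. The latter handles arbitrary distributions and polynomial depth, but needs a hierarchy of observed labels, each a simple function of earlier ones. Both give efficient gradient-based algorithms. We use a weak learner instead, and in exchange handle ReLU networks of unbounded fan-in, arbitrary distributions and a single label, with no decay condition and no backward correction. Without connections from the hidden units to the output, Daniely et al. [9] show that perturbed networks remain computationally hard to learn.

Our algorithm combines output smearing [7] with stacking [26, 29]. Its analysis uses Stein's identity [21] and the idea of probing an estimator by perturbing its labels [27]. The key lemma was inspired by spectral averaging for random operators [25]. We control the reuse of labels by adding noise, as in adaptive data analysis [10].

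## 2 Preliminaries

**Notation.** Inputs lie in a subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$ and follow an arbitrary distribution $P$. Labels lie in $[-1,1]^K$. The sample is $S=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$, and $y^{k}\in\mathbb R^n$ lists the $k^{th}$ label of each example. We identify a function with its values on the sample and write
$$\langle u,v\rangle=\frac1n\sum_{i=1}^n u_iv_i .$$
The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to this inner product, and $\|\cdot\|_P$ is the $L_2(P)$ norm. A *standard Gaussian* $Z\in\mathbb R^n$ has independent $N(0,n)$ coordinates, so that $\langle Z,v\rangle\sim N(0,\|v\|^2)$. The activation $\psi$ is any $1$-Lipschitz function with $\psi(0)=0$.

**Target Networks.** Let $\Lambda\ge1$. Functions $g_1,\dots,g_s:\mathcal X\to[-1,1]$ are the *units* of a *$\Lambda$-bounded network* if each is a finite sum
$$g_j(\mathbf x)=\sum_r\lambda_{jr}\,\psi\Big(\mathbf a_{jr}^T\mathbf x+b_{jr}+\sum_{j'}c_{jrj'}\,g_{j'}(\mathbf x)\Big),\tag{1}$$
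where
$$\sum_r|\lambda_{jr}|\le1,\qquad \|\mathbf a_{jr}\|_2\le\Lambda,\qquad |b_{jr}|+\sum_{j'}|c_{jrj'}|\le\Lambda .$$
A unit may thus be one neuron or a whole one-hidden-layer block of any width. Define the influence matrix $C_{jj'}=\sum_r|\lambda_{jr}||c_{jrj'}|$ and
$$\gamma_L=\|C^L\|_\infty,\qquad \Gamma_L=\sum_{l=0}^{L-1}\|C^l\|_\infty,$$
where $\|\cdot\|_\infty$ is the largest row sum. The network has *depth $L$* if its units form $L$ layers, each of which reads only the input and earlier layers.

**Generic Output Weights.** Fix a network, a distribution $P$ and arbitrary functions $f^0_1,\dots,f^0_K:\mathcal X\to[-1,1]$. For $0<\sigma\le1/s$, draw independent $\xi_{kj}\sim N(0,\sigma^2)$ and set
$$f_k=f_k^0+\sum_{j=1}^s\xi_{kj}\,g_j .\tag{2}$$
Given $\xi$, the examples are i.i.d. with $X\sim P$ and $\mathbb E[Y_k\mid X]=f_k(X)$. The label noise is otherwise arbitrary.

Bounded labels cannot have this conditional mean for every $\xi$. We therefore require it only on a set $\mathcal E$ of values of $\xi$, and write $\mathbb E_{\mathcal E}[\,\cdot\,]=\mathbb E[\mathbb I(\xi\in\mathcal E)\,\cdot\,]$. For example, in binary classification with $|f_1^0|\le1-\theta$, one can take $\mathcal E=\{\|\xi\|_1\le\theta\}$, which has probability at least $1-\sigma s/\theta$.

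We use the squared loss. The excess risk of a predictor $F$ for label $k$ over the Bayes predictor is then $\|F-f_k\|_P^2$. For $\pm1$ labels, its square root bounds the excess classification error.

## 3 Boosting with Noisy Labels

The perturbation in Equation (2) does not make the target shallow, so additive boosting still fails.

**Proposition 3.1.** *For every $p$ there are a distribution $P$ and an $8p^2$-bounded ReLU network of depth two, with $s=p+1$ units, such that the following holds for $f^0_1=g_s/2$. Let $F$ be a one-hidden-layer ReLU network whose input weight norms, biases and output $\ell_1$ norm are at most $B$, where $B\ge1$. Then*
$$\|F-f_1\|_P\ge\tfrac12-\|\xi\|_1-10B^3\,2^{-p/4}.$$

We therefore let the weak class evolve, as in [22]. Let $V_{l-1}$ be the span of the constant function and the features built in the first $l-1$ layers. The weak class for layer $l$ consists of single neurons on the input and these features:
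$$\mathcal G_l=\big\{\pm\psi(\mathbf a^T\mathbf x+v(\mathbf x)):\ \|\mathbf a\|_2\le\Lambda,\ v\in V_{l-1},\ \|v\|\le\Lambda\big\}.\tag{3}$$
Given a residual $r\in\mathbb R^n$ and a tolerance $\epsilon$, the *weak learner* returns some $q\in\mathcal G_l$ with
$$\langle r,q\rangle\ge\sup_{q'\in\mathcal G_l}\langle r,q'\rangle-\epsilon .$$
This is the gradient greedy step of [22]. We assume nothing about the size of the supremum. The weak learner may be any measurable rule that sees only the inputs, features and residuals given to it. If it is randomized, we condition on its coins.

**Algorithm 1** NoisyCompBoost

1. **Input:** sample $S$, number of layers $L$, parameters $(A_l,\nu_l,M_l,T_l,\epsilon_l)_{l\le L}$, label schedule $k(l,m)$.
2. $V_0\leftarrow$ the constant functions.
3. For $l=1,\dots,L$:
   - Construct $\mathcal G_l$ from $V_{l-1}$.
   - For $m=1,\dots,M_l$, draw a fresh standard Gaussian $Z_{l,m}$ and set $u_{l,m}\leftarrow y^{k(l,m)}+\nu_lZ_{l,m}$.
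   - For each $m$, set $h_{l,m}\leftarrow\text{Boost}(u_{l,m},\mathcal G_l,A_l,T_l,\epsilon_l)$.
   - $V_l\leftarrow V_{l-1}+\operatorname{span}\{h_{l,1},\dots,h_{l,M_l}\}$.
4. **Return:** $V_L$ and, for each $k$, the predictor $\widehat F_k$ obtained by clipping to $[-1,1]$ a least squares fit of $y^k$ in $V_L$.

**Algorithm 2** Boost

1. **Input:** labels $u$, weak class $\mathcal G$, radius $A$, iterations $T$, tolerance $\epsilon$.
2. $h\leftarrow0$.
3. For $t=1,\dots,T$: obtain $q$ from the weak learner on $u-h$, and set $h\leftarrow(1-\eta_t)h+\eta_tAq$, where $\eta_t=2/(t+1)$.
4. **Return:** $h$.

Algorithm 2 is the Frank–Wolfe form of least squares boosting. Algorithm 1 has both dense connections and growing width, the two modifications of layer-by-layer training proposed in [22]. It adds label noise to them.

## 4 Excess Risk Bounds

We first show that the learned features contain the hidden units of the target, and then deduce risk bounds. Fix $\delta\in(0,1]$ and suppose $K\le L$. If there are more labels, we build the features from the first $L$. Layer $l$ uses the label $k(l,m)\equiv l \pmod K$. With $D_l=1+M_1+\dots+M_l$, define recursively
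$$\omega_l^{-2}=\sigma^{-2}+\sum_{\substack{l'<l\\ l'\equiv l\ (\mathrm{mod}\ K)}}\frac{M_{l'}}{\nu_{l'}^2},\qquad M_l=\Big\lceil\frac{90}{(\nu_l\delta)^2}\Big\rceil,\tag{4}$$
$$A_l=\frac{25}{\omega_l\delta^2},\quad \nu_l=\frac1{5\Lambda A_l\sqrt{D_{l-1}}},\quad T_l=\Big\lceil\frac{1152A_l^2\Lambda^2}{(\nu_l\delta)^2}\Big\rceil,\quad \epsilon_l=\frac{(\nu_l\delta)^2}{36A_l}.\tag{5}$$
Let $U=\sum_lM_lT_l$ be the number of calls to the weak learner, which is also the number of neurons built. These definitions give $\epsilon_l\ge1/U$ and $\sum_lM_l\nu_l^{-2}\le U$.

**Theorem 4.1** (Recovery of Hidden Units)**.** *Consider any $\Lambda$-bounded network, any distribution $P$ and any $f^0$. Run Algorithm 1 with the parameters in Equations (4) and (5). Then every unit $g_j$ satisfies*
$$\mathbb E_{\mathcal E}\big[\operatorname{dist}(g_j,V_L)^2\big]\le(\gamma_L+\delta\,\Gamma_L)^2+\frac{2U}{\sqrt n}.\tag{6}$$
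*The number of calls satisfies*
$$U\le\Big(\frac{2\cdot10^6\,\Lambda^2}{\sigma^2\delta^6}\Big)^{\frac32(2K+1)^{\lceil L/K\rceil}}.$$

*Proof Sketch.* Algorithm 2 approximates the projection $\Pi$ onto a large multiple of $\operatorname{conv}(\mathcal G_l)$. Its residual has small correlation with every element of $\mathcal G_l$. Suppose the unit $g_j$ is close to $\operatorname{conv}(\mathcal G_l)$, and vary its output weight. The correlation of the residual with $g_j$ is monotone in this weight and stays near zero, so its derivative is small for most weights. By convexity, the derivative of the entire residual is then small. Hence the derivative of the *fit* in the direction $g_j$ is close to $g_j$ itself.

The learner does not know this direction. However, Stein's identity expresses every directional derivative as an average of fits to noisy labels, which places $g_j$ near the span of the ensemble.

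One difficulty remains: $\mathcal G_l$ was built from the labels, and so depends on the weight being varied. Earlier layers saw only noisy labels, so conditionally on them this weight is still Gaussian, with standard deviation at least $\omega_l$. The full proof is in Appendix B. □

**Remarks:**

- The bound has no weak learning constant. It also needs no orthogonality or conditioning assumption on the units, and the base functions $f^0_k$ may be chosen to obscure them.
- The number of neurons does not depend on $d$. It depends on the number of units only through the requirement $\sigma\le1/s$.
- The weak learner's problem is NP-hard in general [3], so other problems could be encoded into it. Algorithm 1 uses no such encoding, and only ever asks it to fit residuals of noisy labels.

With many labels, the widths of the layers need not grow.

**Theorem 4.2** (Many Labels)**.** *Let $M=\lceil120/(\sigma\delta)^2\rceil$ and $K\ge LM$. Let the labels $k(l,m)$ be distinct, replace Equation (4) by $\omega_l=\sigma$ and $M_l=M$, and keep Equation (5). Then Equation (6) holds, and $U\le(2L\Lambda/(\sigma\delta))^{O(1)}$.*

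We now pass to the population risk.

**Corollary 4.1** (Excess Risk)**.** *Consider the setting of Theorem 4.1 or 4.2, with $\psi=\mathrm{ReLU}$, $\varepsilon\in(0,1]$ and $\delta=\varepsilon/(8\Lambda\Gamma_L)$. There is an absolute constant $c$ such that, if $n\ge c\,dU^4$, then for every $k$*
$$\mathbb E_{\mathcal E}\|\widehat F_k-f_k\|_P^2\le\inf_{\|\alpha\|_1\le\Lambda}\Big\|f_k^0-\sum_j\alpha_jg_j\Big\|_P^2+4\Lambda\gamma_L+\varepsilon .$$

The first term is the approximation error of the deep network itself. We instantiate the bound for two architectures.

**Corollary 4.2** (Dense Networks)**.** *Suppose the target is a ReLU network of depth $L$, and each $f^0_k$ is a linear combination of its units with $\ell_1$ norm at most $\Lambda$. Let $N=2\Lambda\Gamma_L/(\sigma\varepsilon)\le 2L\Lambda^L/(\sigma\varepsilon)$. Then Algorithm 1 achieves $\mathbb E_{\mathcal E}\|\widehat F_k-f_k\|_P^2\le\varepsilon$ from $O(dU^4)$ samples, where*

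- *$U=N^{O(3^L)}$ with one label;*
- *$U=N^{O(L)}$ with $L$ labels;*
- *$U=(LN)^{O(1)}$ with $O(LN^2)$ labels.*

For residual targets, the learner can be much shallower than the target. Say that a network has *length $\Theta$* if its units form any number of ordered blocks and there are numbers $\theta_t\ge0$ with $\sum_t\theta_t\le\Theta$ such that two conditions hold. Each unit $j$ reads only the input and earlier blocks, and $\sum_{j'\in\text{block }t}C_{jj'}\le\theta_t$ for every $t$. For example, the ResNet $\phi_t=\phi_{t-1}+\eta_t\psi(B_t\phi_{t-1})$ has length $\Lambda_0\sum_t\eta_t$ if the rows of every $B_t$ have $\ell_1$ norm at most $\Lambda_0$.

**Corollary 4.3** (Residual Networks)**.** *Suppose the target is a $\Lambda$-bounded ReLU network of length $\Theta$ and arbitrary depth, and $f^0$ is as in Corollary 4.2. Take $L=\lceil2e\Theta+\log_2(4\Lambda/\varepsilon)\rceil$. Then the three bounds of Corollary 4.2 hold with excess risk $2\varepsilon$ and $N=2\Lambda e^\Theta/(\sigma\varepsilon)$.*

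## 5 Conclusion

We showed that a weak learner for one neuron can be boosted, layer by layer, into a strong learner for deep networks with generic output weights. No weak learning condition or distributional assumption is needed. A frozen layer keeps what later layers require if it records how its fit responds to label noise.

The exponents we obtain are far too large for practical use. We do not know whether the exponent $3^L$ for a single label can be reduced to a polynomial in $L$. Our perturbation acts additively on the conditional mean, and the case of a perturbation inside a nonlinear link function also remains open.

## A Proof of Proposition 3.1

We use the discrepancy argument of Hajnal et al. [12]. Let $\mathbf x=(z,z')/\sqrt{2p}$, where $z,z'$ are independent and uniform on $\{0,1\}^p$. For $j\le p$ let $g_j=\mathrm{ReLU}(z_j+z_j'-1)=z_jz_j'$. With $G=\sum_{j\le p}g_j$, let
$$g_s=(-1)^G=\mathrm{ReLU}(1)-2\,\mathrm{ReLU}(G)+4\sum_{r=1}^{p-1}(-1)^{r+1}\mathrm{ReLU}(G-r).$$
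The outer coefficients have $\ell_1$ norm at most $4p$. Moving a factor $4p$ inside each ReLU shows that the network is $8p^2$-bounded.

As a matrix indexed by $(z,z')$, the function $g_s$ is a Hadamard matrix. Hence, for all functions $v,v'$,
$$|\mathbb E[v(z)v'(z')g_s]|\le2^{-p/2}\sup|v|\sup|v'| .$$
Each neuron of $F$ has the form $\mathrm{ReLU}(a(z)+a'(z')+b)$ with $|a|,|a'|,|b|\le B$. Round $a(z)$ toward zero to a multiple of $2^{-p/4}$. This changes the neuron by at most $2^{-p/4}$. It also turns the neuron into a sum of at most $3B2^{p/4}$ products $v(z)v'(z')$, where $v$ is an indicator and $|v'|\le3B$.

The correlation of each neuron with $g_s$ is therefore at most $10B^22^{-p/4}$ in absolute value. The claim follows from $\|F-f_1\|_P\ge\mathbb E[(f_1-F)g_s]$. □

## B Proof of Theorem 4.1

### B.1 Intermediate Results

On the sample, $\mathcal G_l$ is a compact symmetric set that contains $0$, and its elements have norm at most $2\Lambda$. Let $\Pi_l$ be the projection onto $A_l\operatorname{conv}(\mathcal G_l)$. The first lemma is the standard Frank–Wolfe analysis [14].

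**Lemma B.1.** *For all $l,m$, we have $\|h_{l,m}-\Pi_l(u_{l,m})\|\le\nu_l\delta/3$.*

*Proof.* We drop the subscripts. Let $\Delta_t$ be the suboptimality of $\frac12\|u-h\|^2$ after $t$ iterations. The feasible set has diameter at most $4A\Lambda$. Convexity and the guarantee of the weak learner give
$$\Delta_t\le(1-\eta_t)\Delta_{t-1}+\eta_tA\epsilon+8\eta_t^2A^2\Lambda^2 .$$
Since $\eta_1=1$, induction gives $\Delta_t\le A\epsilon+32A^2\Lambda^2/(t+1)$. By strong convexity and Equation (5), $\|h-\Pi(u)\|^2\le2\Delta_T\le(\nu\delta)^2/9$. □

**Lemma B.2.** *Fix $V_{l-1}$, and let $W(Z)=\sup_{q\in\mathcal G_l}\langle Z,q\rangle$ for a standard Gaussian $Z$. Then $\nu_l^2A_l^2\,\mathbb E[W(Z)^2]\le1$.*

*Proof.* Let $\mathcal P$ be the set of pre-activations in Equation (3). It contains $0$, and $\|\psi(\pi)-\psi(\pi')\|\le\|\pi-\pi'\|$ for all $\pi,\pi'\in\mathcal P$. By the symmetry of $Z$ and Theorem E.1(b),
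$$\mathbb E W\le2\,\mathbb E\sup_{\pi\in\mathcal P}\langle Z,\psi(\pi)\rangle\le2\,\mathbb E\sup_{\pi\in\mathcal P}\langle Z,\pi\rangle\le2\Lambda\big(1+\sqrt{D_{l-1}}\big).$$
The last step uses $\mathbb E\|\frac1n\sum_iZ_i\mathbf x_i\|_2^2\le1$ and $\dim V_{l-1}\le D_{l-1}$.

The function $W$ is $2\Lambda$-Lipschitz, so its variance is at most $4\Lambda^2$ by Theorem E.1(c). Thus $\mathbb EW^2\le20\Lambda^2D_{l-1}$, and the claim follows from the definition of $\nu_l$. □

**Lemma B.3.** *For every unit $g_j$,*
$$\operatorname{dist}(g_j,\operatorname{conv}(\mathcal G_l))\le\sum_{j'}C_{jj'}\operatorname{dist}(g_{j'},V_{l-1}).$$

*Proof.* In each neuron of Equation (1), replace $b_{jr}+\sum_{j'}c_{jrj'}g_{j'}$ by its orthogonal projection onto $V_{l-1}$. The projection has norm at most $\Lambda$, so the new neuron belongs to $\mathcal G_l$. Since $V_{l-1}$ contains the constants, the neuron moves by at most $\sum_{j'}|c_{jrj'}|\operatorname{dist}(g_{j'},V_{l-1})$. Now sum over $r$ with weights $\lambda_{jr}$. □

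The next lemma is the main step. We write $\partial_g\Pi(u)=\frac{d}{dt}\Pi(u+tg)\big|_{t=0}$. Since projections onto convex sets are Lipschitz, this derivative exists almost everywhere on each line parallel to $g$.

**Lemma B.4.** *Let $\mathcal G\subset\mathbb R^n$ be compact and symmetric, let $\Pi$ be the projection onto $A\operatorname{conv}(\mathcal G)$, and let $W(Z)=\sup_{q\in\mathcal G}\langle Z,q\rangle$. Suppose $\nu^2A^2\,\mathbb E[W(Z)^2]\le1$. Fix $f',g\in\mathbb R^n$ and $\omega>0$, and set*
$$f=f'+\omega\zeta g,\qquad u=f+\nu Z,$$
*where $\zeta\sim N(0,1)$ is independent of the standard Gaussian $Z$. Let $\rho(u)=g-\partial_g\Pi(u)$ and $\beta=(\mathbb E\|f\|^4)^{1/2}$. Then*
$$\|\Pi(u)\|^2\le\|f\|^2+2\nu AW(Z),\tag{7}$$
$$\big(\mathbb E\|\rho(u)\|^2\big)^{1/2}\le\operatorname{dist}(g,\operatorname{conv}(\mathcal G))+\sqrt{\frac{\beta+4}{4\omega A}}.\tag{8}$$

*Proof.* Write $h=\Pi(u)$ and $r(u)=u-\Pi(u)$. The projection satisfies
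$$\langle r(u),v-h\rangle\le0\quad\text{for all }v\in A\operatorname{conv}(\mathcal G).\tag{9}$$
Let $\tilde g$ be the point of $\operatorname{conv}(\mathcal G)$ nearest to $g$. Taking $v=\pm A\tilde g$ gives
$$A|\langle r(u),\tilde g\rangle|\le\langle r(u),h\rangle\le\|f\|\|h\|-\|h\|^2+\nu AW(Z).$$
The left side is nonnegative and $\|f\|\|h\|\le\frac12\|f\|^2+\frac12\|h\|^2$, so Equation (7) follows. Maximizing the right side over $\|h\|$ instead gives
$$|\langle r(u),\tilde g\rangle|\le\frac1A\Big(\frac{\|f\|^2}4+\nu AW(Z)\Big).\tag{10}$$

Applying Equation (9) at two points $u,u'$ and adding the results gives
$$\langle r(u')-r(u),\Pi(u')-\Pi(u)\rangle\ge0 .$$
Put $u'=u+tg$, divide by $t^2$ and let $t\to0$. Since $\partial_gr=\rho$, we get $\langle\rho,g-\rho\rangle\ge0$. Therefore
$$\|\rho\|^2\le\langle\rho,\tilde g\rangle+\|\rho\|\,\|g-\tilde g\|.\tag{11}$$

Next apply Theorem E.1(a) in the variable $\zeta$. Together with Equation (10) and the Cauchy–Schwarz inequality, it gives
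$$\mathbb E\langle\rho(u),\tilde g\rangle=\frac1\omega\,\mathbb E\big[\zeta\,\langle r(u),\tilde g\rangle\big]\le\frac{\beta+4}{4\omega A}.$$
Let $Q=(\mathbb E\|\rho\|^2)^{1/2}$. Taking expectations in Equation (11) yields
$$Q^2\le\frac{\beta+4}{4\omega A}+Q\,\|g-\tilde g\|,$$
which implies Equation (8). □

The last lemma removes the randomness of the labels. In the *ideal experiment*, we run Algorithm 1 with each $y^k$ replaced by $f_k$. This experiment is defined for every $\xi$.

**Lemma B.5.** *Fix $\xi\in\mathcal E$ and the inputs $\mathbf x_1,\dots,\mathbf x_n$. The laws of $(u_{l,m})_{l,m}$ in the real and ideal experiments are within total variation distance $2U/\sqrt n$.*

*Proof.* In both experiments, the coordinates that belong to different examples are independent. Fix an example $i$, and let $\chi=\mathbf y_i-f(\mathbf x_i)$. This vector has mean zero and entries in $[-2,2]$.

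In the ideal experiment, the vector of $i^{th}$ coordinates of the $u_{l,m}$ has a Gaussian law $\mu_0$, with independent entries of variance $n\nu_l^2$. Its law $\mu_1$ in the real experiment is obtained by shifting entry $(l,m)$ by $\chi_{k(l,m)}$. Let $\chi'$ be an independent copy of $\chi$. A Gaussian integral gives
$$\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^2d\mu_0=\mathbb E\exp\Big(\sum_{l,m}\frac{\chi_{k(l,m)}\chi'_{k(l,m)}}{n\nu_l^2}\Big).$$
The exponent has mean zero and absolute value at most $4U/n$. By Hoeffding's lemma, the right side is at most $\exp(8U^2/n^2)$. Jensen's inequality then gives $\mathrm{KL}(\mu_1\|\mu_0)\le8U^2/n^2$. Summing over the $n$ examples and applying Pinsker's inequality proves the claim. □

### B.2 Main Argument

Fix the inputs and consider the ideal experiment. Define
$$e_j^{(l)}=\big(\mathbb E\operatorname{dist}(g_j,V_l)^2\big)^{1/2},$$
so that $e^{(0)}_j\le1$. We will prove
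$$e_j^{(l)}\le\sum_{j'}C_{jj'}\,e_{j'}^{(l-1)}+\delta.\tag{12}$$
Fix $l$ and $j$. We may assume $\|g_j\|>0$. Let $k$ be the label used by layer $l$, and abbreviate $g=g_j$ and $f=f_k$. Since $\|f\|\le1+\sum_{j'}|\xi_{kj'}|$ and $\sigma s\le1$,
$$(\mathbb E\|f\|^4)^{1/2}\le(1+3^{1/4})^2\le6.\tag{13}$$

**Conditioning on earlier layers.** Let $\mathcal F$ be generated by all $u_{l',m}$ with $l'<l$ and by all entries of $\xi$ other than $\xi_{kj}$. The class $\mathcal G_l$ is $\mathcal F$-measurable.

Given the other entries of $\xi$, an earlier vector $u_{l',m}$ that uses a different label is independent of $\xi_{kj}$. One that uses label $k$ equals a known vector plus $\xi_{kj}g+\nu_{l'}Z_{l',m}$. Hence, given $\mathcal F$, the variable $\xi_{kj}$ is Gaussian with inverse variance
$$\sigma^{-2}+\|g\|^2\sum_{\substack{l'<l\\ l'\equiv l\ (\mathrm{mod}\ K)}}M_{l'}\nu_{l'}^{-2}\ \le\ \omega_l^{-2}.$$
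So, given $\mathcal F$, we can write $f=f'+\omega\zeta g$ with $f'$ fixed, $\omega\ge\omega_l$ and $\zeta\sim N(0,1)$.

The vectors $Z_{l,m}$ are independent of $(\mathcal F,\zeta)$. By Lemma B.2, Lemma B.4 applies conditionally to each $u_{l,m}$, with $\beta=\mathbb E[\|f\|^4\mid\mathcal F]^{1/2}$. Equation (13) and Jensen's inequality give $\mathbb E\beta\le6$.

**An approximation of the unit.** Dropping the index $l$, define
$$\hat g=\frac1{M\nu}\sum_{m=1}^M\langle Z_m,g\rangle\,h_m\in V_l,\qquad \bar g=\frac1{M\nu}\sum_{m=1}^M\langle Z_m,g\rangle\,\Pi(u_m).$$
The algorithm does not need to know these coefficients, because it keeps the whole span. Let $g^\circ=\mathbb E[\bar g\mid\mathcal F,\zeta]$. We bound the three terms in
$$g-\hat g=(g-g^\circ)+(g^\circ-\bar g)+(\bar g-\hat g).$$

**Bounding $g-g^\circ$.** Theorem E.1(a), applied to the component of $Z_1$ along $g$, gives
$$g^\circ=\mathbb E[\partial_g\Pi(u_1)\mid\mathcal F,\zeta].$$
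Thus $g-g^\circ=\mathbb E[\rho(u_1)\mid\mathcal F,\zeta]$. Apply Jensen's inequality, Equation (8) and Lemma B.3 conditionally on $\mathcal F$. Averaging over $\mathcal F$ with Minkowski's inequality then gives
$$\big(\mathbb E\|g-g^\circ\|^2\big)^{1/2}\le\sum_{j'}C_{jj'}e^{(l-1)}_{j'}+\sqrt{\frac{10}{4\omega_lA_l}}\le\sum_{j'}C_{jj'}e^{(l-1)}_{j'}+\frac\delta3 .$$

**Bounding $g^\circ-\bar g$.** Given $(\mathcal F,\zeta)$, the summands of $\bar g$ are i.i.d. We have $\mathbb E\langle Z_1,g\rangle^2\le1$ and $\mathbb E\langle Z_1,g\rangle^4\le3$. Equation (7), Equation (13) and Lemma B.2 therefore give
$$\mathbb E\|g^\circ-\bar g\|^2\le\frac{\mathbb E\big[\langle Z_1,g\rangle^2\,\|\Pi(u_1)\|^2\big]}{M\nu^2}\le\frac{6+2\sqrt3}{M\nu^2}\le\frac{\delta^2}9 .$$

**Bounding $\bar g-\hat g$.** By Lemma B.1,
$$\|\bar g-\hat g\|\le\frac{\delta}{3M}\sum_m|\langle Z_m,g\rangle| .$$
The root mean square of the right side is at most $\delta/3$.

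Adding the three bounds proves Equation (12). Iterating it gives $e_j^{(L)}\le\gamma_L+\delta\Gamma_L$ in the ideal experiment. For fixed inputs, $\operatorname{dist}(g_j,V_L)^2$ is a $[0,1]$-valued function of the vectors $u_{l,m}$. Applying Lemma B.5 and averaging over $\xi$ and the inputs gives Equation (6).

**Number of calls.** Put $D_l=1$ for $l\le0$ and $N_0=2\cdot10^6\Lambda^2/(\sigma^2\delta^6)$. Since $\nu_l^{-2}\le M_l$,
$$\omega_l^{-2}\le\sigma^{-2}+(D_{l-K}-1)^2\le\sigma^{-2}D_{l-K}^2 .$$
Equations (4) and (5) give
$$M_l\le1+90\cdot25^3\,\Lambda^2\delta^{-6}\omega_l^{-2}D_{l-1},$$
and hence $D_l\le N_0D_{l-1}D_{l-K}^2$.

The sequence $b_l=\frac12+\log_{N_0}D_l$ is nondecreasing and satisfies $b_l\le b_{l-1}+2b_{l-K}$. So it grows by a factor of at most $2K+1$ over any $K$ steps, and
$$b_L\le\tfrac12(2K+1)^{\lceil L/K\rceil}.$$
Finally, $A_l\Lambda\le1/(5\nu_l)$ and $(\nu_l\delta)^{-2}\le M_l/90$ imply $T_l\le M_l^2$. Therefore $U\le D_L^3\le N_0^{3b_L}$, which is the stated bound. □

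## C Proof of Theorem 4.2

Lemmas B.1, B.2, B.3 and B.5 hold unchanged, so it suffices to prove Equation (12) in the ideal experiment. Fix the inputs, $l$ and $j$, and write $g=g_j$. Condition on the noisy labels of all earlier layers. This fixes $\mathcal G_l$, and is independent of the rows of $\xi$ used by layer $l$.

Write $\xi_{k(l,m),j}=\sigma\zeta_m$ and define
$$\hat g=\frac1{M\sigma}\sum_m\zeta_mh_m\in V_l,\qquad \bar g=\frac1{M\sigma}\sum_m\zeta_m\Pi(u_m).$$
The vectors $\zeta_m\Pi(u_m)/\sigma$ are independent. By Theorem E.1(a), their means are $g-\mathbb E\rho(u_m)$. Apply Lemma B.4 with $\omega=\sigma$, conditionally on the other entries of row $k(l,m)$. Averaging over those entries with Equation (13) gives
$$\|g-\mathbb E\bar g\|\le\operatorname{dist}(g,\operatorname{conv}(\mathcal G_l))+\delta/3 .$$

By Equation (7), Equation (13) and Lemma B.2,
$$\mathbb E\big[\zeta_m^2\|\Pi(u_m)\|^2\big]\le6\sqrt3+2\le13 .$$
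Hence $\mathbb E\|\bar g-\mathbb E\bar g\|^2\le13/(M\sigma^2)\le\delta^2/9$. Lemma B.1 and $\nu_l\le\sigma$ give $\mathbb E\|\hat g-\bar g\|^2\le\delta^2/9$.

Combine these three bounds with Lemma B.3, and remove the conditioning by Minkowski's inequality. This proves Equation (12). Since $D_l=1+lM$, Equation (5) shows that $U$ is polynomial in $L$, $\Lambda$, $1/\sigma$ and $1/\delta$. □

## D Proofs of the Corollaries

**Proof of Corollary 4.1.** Fix $k$ and $\alpha$ with $\|\alpha\|_1\le\Lambda$. For $\xi\in\mathcal E$, let $R$ and $\widehat R_S$ be the population and empirical squared risks for label $k$. Set $F^*=\sum_j(\alpha_j+\xi_{kj})g_j$. Then
$$R(F^*)-R(f_k)=\Big\|f_k^0-\sum_j\alpha_jg_j\Big\|_P^2 .$$

Clipping does not increase the empirical risk, so $\widehat R_S(\widehat F_k)\le\operatorname{dist}(y^k,V_L)^2$. This distance is at most $1$, and it is also at most $\|y^k-F^*\|+\operatorname{dist}(F^*,V_L)$. It follows that
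$$\widehat R_S(\widehat F_k)\le\widehat R_S(F^*)+2\operatorname{dist}(F^*,V_L).$$
By the Cauchy–Schwarz inequality, Equation (6) and $\sigma s\le1\le\Lambda$,
$$\mathbb E_{\mathcal E}\operatorname{dist}(F^*,V_L)\le\sum_j(|\alpha_j|+\sigma)\big(\mathbb E_{\mathcal E}\operatorname{dist}(g_j,V_L)^2\big)^{1/2}\le2\Lambda\Big(\gamma_L+\delta\Gamma_L+\frac{\sqrt{2U}}{n^{1/4}}\Big).$$

The predictor $\widehat F_k$ is computed by a ReLU network with $O(U)$ neurons, each connected to the input and to all earlier neurons. This fixed architecture has $O(U(U+d))$ parameters. Conditionally on $\xi$, Theorem E.2 bounds the expected gap between $R(\widehat F_k)$ and $\widehat R_S(\widehat F_k)$ by $O(\sqrt{dU^3/n})$. Moreover, $\mathbb E[\widehat R_S(F^*)\mid\xi]=R(F^*)$. Thus
$$\mathbb E_{\mathcal E}\big[R(\widehat F_k)-R(F^*)\big]\le4\Lambda\gamma_L+\frac\varepsilon2+O\Big(\frac{\Lambda\sqrt U}{n^{1/4}}+\sqrt{\frac{dU^3}n}\Big).$$
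We have $U\ge A_1^2\ge(\Lambda/\varepsilon)^4$. So the last term is at most $\varepsilon/2$ when $n\ge c\,dU^4$ and $c$ is large enough. □

**Proof of Corollary 4.2.** At depth $L$ we have $C^L=0$, so $\gamma_L=0$. Also $\|C\|_\infty\le\Lambda$, so $\Gamma_L\le L\Lambda^{L-1}$. Apply Corollary 4.1 with Theorem 4.1 for $K=1$ and $K=L$, and with Theorem 4.2 for the third case. □

**Proof of Corollary 4.3.** A row sum of $C^l$ is a sum over paths that visit blocks in strictly decreasing order. Hence
$$\|C^l\|_\infty\le\sum_{t_1>\dots>t_l}\theta_{t_1}\cdots\theta_{t_l}\le\frac{\Theta^l}{l!}.$$
This gives $\Gamma_L\le e^\Theta$ and $\gamma_L\le(e\Theta/L)^L\le2^{-L}\le\varepsilon/(4\Lambda)$. Now apply Corollary 4.1 as in the previous proof. □

## E Some Useful Results

**Theorem E.1** (Gaussian Inequalities [6, 21, 24])**.** *Let $Z$ be a standard Gaussian in a finite-dimensional inner product space, and let $\zeta\sim N(0,1)$.*

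*(a) (Stein) If $\varphi$ is a Lipschitz function of one real variable, then $\mathbb E[\zeta\varphi(\zeta)]=\mathbb E[\varphi'(\zeta)]$.*

*(b) (Sudakov–Fernique) If $\mathcal P$ is bounded and $\Psi$ is a $1$-Lipschitz map of the space to itself, then*
$$\mathbb E\sup_{\pi\in\mathcal P}\langle Z,\Psi(\pi)\rangle\le\mathbb E\sup_{\pi\in\mathcal P}\langle Z,\pi\rangle .$$

*(c) (Poincaré) If $W$ is a $B$-Lipschitz real function, then $\operatorname{Var}W(Z)\le B^2$.*

**Theorem E.2** (Uniform Convergence [4, 23])**.** *A feed-forward ReLU architecture with $w$ parameters and $m$ neurons has pseudo-dimension $O(wm)$. If a class of $[-1,1]$-valued functions has pseudo-dimension $p$ and the labels lie in $[-1,1]$, then the squared risks over $n$ i.i.d. examples satisfy*
$$\mathbb E\sup_F|R(F)-\widehat R_S(F)|=O\big(\sqrt{p/n}\big).$$
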